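# A binary search algorithm with ratio d/4 + o(d) for the Multiple-Choice Multidimensional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiple-Choice Multidimensional Knapsack Problem, items are packed under $d$ capacity constraints, with at most one item from each of several disjoint classes. He, Leung, Lee and Pinedo gave a near-linear time algorithm whose ratio approaches $2d+1$, and hence 3 when $d=1$. We give a randomized algorithm that attains ratio $d/4+O(d/\log d)$ with probability at least $3/4$ in expected time $O(nd\log^8 n)$. Here $n$ is the number of items and $d\ge2$ is part of the input. A deterministic version attains $d/3+O(d/\log d)$ in the same time. For fixed $d$ and $\epsilon>0$ we obtain ratio $d+\epsilon$ in $O(n)$ time. For fixed $d\ge4$ and $0<\delta\le1$ we obtain ratio $O(d\log\log d/(\delta\log d))$ in $O(n^{1+\delta})$ time. Arithmetic operations have unit cost. In this model, under the combinatorial clique hypothesis, no combinatorial near-linear time algorithm has a ratio below $\lfloor d/2\rfloor/2$ for any fixed $d\ge6$.

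**Keywords.** Multiple-choice knapsack, multidimensional knapsack, approximate binary search, worst-case ratio.

**Mathematics Subject Classification.** 68Q25, 68W25, 90C27.

## 1. Introduction

An instance of the Multiple-Choice Multidimensional Knapsack Problem (MMKP) has $n$ items, partitioned into classes $N_1,\dots,N_m$. Item $u$ has a profit $c_u>0$ and weights $a_u^1,\dots,a_u^d\ge0$, and the knapsack has capacities $b_1,\dots,b_d>0$. The problem is

$$
\begin{aligned}
\text{maximize}\quad&\sum_u c_uy_u\\
\text{subject to}\quad&\sum_u a_u^hy_u\le b_h,&&h=1,\dots,d,\\
&\sum_{u\in N_i}y_u\le1,&&i=1,\dots,m,\\
&y_u\in\{0,1\}.
\end{aligned}
$$

The case $d=1$ is the Multiple-Choice Knapsack Problem (MCKP). We scale all capacities to 1 and discard the items that do not fit on their own. We write $c(S)$ and $a^h(S)$ for the totals of a set $S$, and $c_{\max}$ for the largest profit. We fix an optimal set $S^*$ and put $f^*=c(S^*)$. An algorithm has ratio $\rho$ if the value it finds is at least $f^*/\rho$. Running times count comparisons and the four arithmetic operations at unit cost. Logarithms are to base 2.

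Gens and Levner [12] used approximate binary search to obtain ratio 5 for the MCKP in $O(n\log m)$ time. He, Leung, Lee and Pinedo [13] reached $3+2^{-t}$ in $O(n(t+\log m))$ time. The general form of their theorem gives ratio $2d+1+2^{-t}$ for the MMKP within the same time, after $O(nd)$ steps for reading the input. We ask how small the ratio can be made in time close to the input size.

Dyer [11] and Zemel [20] solved the linear relaxation of the MCKP in $O(n)$ time, and Zemel did so for every fixed $d$. Rounding gives ratio $d+1$. Approximation schemes were given by Lawler [16] for the MCKP and by Patt-Shamir and Rawitz [18] for the MMKP. Bringmann, Fischer and Nakos [7] gave a scheme for the minimum-cost form of the MCKP that takes near-linear time for fixed accuracy.

More is known when there are no classes. For fixed $d$, Caprara *et al.* [9] obtain ratio $1+d/\ell$ in $O(n^\ell)$ time, so ratio $1+d/4$ costs $O(n^4)$. Bringmann, Kulik and Węgrzycki [8] recently gave a faster scheme, whose time bound is at least $n^d$, and ratio $3/2+\epsilon$ in near-linear time for $d=2$. Their lemmas on slack also yield ratio $d+\epsilon$ in near-linear time for fixed $d$, with a factor $(\log n)^{O(d)}$. Doron-Arad, Kulik and Manurangsi [10] obtain ratio $O(\sqrt d)$ for integer capacities up to $W$ in time $(d\log W)^{O(d^2)}+n^{O(1)}$. When $d$ is part of the input, the best polynomial-time ratio recorded in [8, 10] is $O(d)$.

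In Section 2 we give a new branching algorithm. In Section 3 we use it in a binary search to prove the main result: ratio $d/4+O(d/\log d)$ with randomization, and $d/3+O(d/\log d)$ without it, in $O(nd\log^8n)$ time. We know of no earlier near-linear time algorithm with either ratio, even without classes. These bounds are asymptotic in $d$, and their constants are large.

In Section 4 we treat fixed $d$. We obtain ratio $d+\epsilon$ in $O(n)$ time, which improves both the ratio and the time of [13] for every fixed $d$. For the MCKP the ratio is $1+\epsilon$. We then show that $O(n^{1+\delta})$ time suffices for a ratio sublinear in $d$. In Section 5 we show that the constant $1/4$ is best possible for combinatorial near-linear time algorithms in the unit-cost model, assuming the combinatorial clique hypothesis.

## 2. A branching algorithm based on large weights

Given a trial value $x>c_{\max}$, a branching algorithm either finds a solution of profit at least $x$ or shows that $f^*$ is at most a certain multiple of $x$.

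For an item $u$, let $B(u)=\{h:a_u^h>1/2\}$. The *rank* of $u$ is $r(u)=|B(u)|$. If the rank is positive, the *home* of $u$ is $h(u)=\min B(u)$. The sets $B(u)$ for $u\in S^*$ are disjoint, so

$$\sum_{u\in S^*}r(u)\le d.\tag{1}$$

Hence the items of $S^*$ with $c_u\le r(u)x/4$ contribute at most $dx/4$. Every other item has rank at most 3. To reach profit $x$ it suffices to pack two such items of rank 2 or 3, or four of rank 1. We show that this can be done quickly whenever $S^*$ contains many of them. Items of rank 0 are handled greedily.

Fix $k\in\{3,4\}$ and an integer $t$ with $1\le t\le\sqrt d$. We assume $n\ge2$ and $n\ge d/4$, since otherwise the best single item is optimal or has ratio below $d/4$. The *support* of $u$ is $\sigma(u)=\{h:a_u^h>1/6\}$. The algorithm uses three auxiliary objects.

* A partition of the dimensions into $\lceil d/t^2\rceil\le2d/t^2$ *blocks*, each of size at most $t^2$.
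* A family $\Phi$ of colorings of the dimensions and classes with colors $1,2,3,4$, such that every assignment of colors to at most $4t+4$ of them extends to a member of $\Phi$.
* A list $\Pi$ of pairs of dimensions.

For $\Phi$ we use a theorem of Naor, Schulman and Srinivasan [17]. They construct, in time $2^{O(q)}N\log N$, a set of $2^{O(q)}\log N$ binary strings of length $N$ that shows all $2^q$ patterns on any $q$ positions. Using two bits per color, we obtain $\Phi$ of size $2^{O(t)}\log n$ in time $2^{O(t)}n\log n$.

The property needed from $\Pi$ is the following. Let $M=\{u\in S^*:2\le r(u)\le k-1\}$ and $z=\lfloor2d/t\rfloor+1$. We call $\Pi$ *good* if $|M|<z$, or if $\Pi$ contains $(h(u),h(v))$ for two distinct items $u,v$ among the $z$ most profitable items of $M$. Ties are broken in a fixed way. This property does not depend on $x$.

**Branching Algorithm BA($x$)**

**Step 1 (rank 0).** Put $\beta:=8x$, $\alpha:=8x/\lceil\sqrt{8d}\rceil$ and $T:=\emptyset$. Go through the classes once. Call an item $u$ of rank 0 *affordable* if
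$$c_u\ge\sum_ha_u^h\bigl(\alpha+\beta a^h(T)\bigr).$$
Add to $T$ the most profitable affordable item of the current class, if there is one. As soon as $c(T)\ge x$, return $T$.

**Step 2 (rank 1).** For every ordered quadruple $(h_1,\dots,h_4)$ of distinct dimensions in one block, and every coloring in $\Phi$, do the following.

(a) For $i=1,\dots,4$, list the items $u$ of rank 1 with home $h_i$, $c_u\ge x/4$ and $|\sigma(u)|\le t$ whose class and whole support have color $i$. Order the list by nondecreasing $a_u^{h_i}$.

(b) While all four lists are nonempty, let $u_1,\dots,u_4$ be their first items. If
$$3a_{u_j}^{h_i}>1-a_{u_i}^{h_i}$$
for some $i\ne j$, delete $u_j$ from its list. Otherwise return $\{u_1,\dots,u_4\}$.

**Step 3 (ranks 2 to $k-1$).** Consider the items of these ranks with profit at least $x/2$. For every $(h,h')\in\Pi$ with $h\ne h'$, decide whether two of them, with homes $h$ and $h'$, form a feasible set. If so, return that set.

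**Step 4.** Report failure.

The prices in Step 1 follow the idea of Awerbuch, Azar and Plotkin [3]. Ratio $O(\sqrt d)$ for weights at most $1/2$ is already known [4, 19], and we need only a one-pass version. Step 2 combines color coding [2] with arc consistency for constraints on ordered domains [14]. Step 3 will use orthogonal range searching, which is applied to knapsack in [8].

We also use Turán's bound: a graph with $p$ vertices and average degree $D$ has an independent set of size at least $p/(D+1)$.

**Theorem 2.1.** *Let $x>c_{\max}$ and $\rho=d/k+69d/t$.*

(i) *Any set returned by BA($x$) is feasible and has profit at least $x$.*

(ii) *If BA($x$) fails and $\Pi$ is good, then $f^*\le\rho x$.*

*Proof.* Adding the affordability conditions of the items chosen in Step 1 gives

$$c(T)\ge\alpha\sum_ha^h(T)+\beta\sum_h\sum_{\{u,v\}\subseteq T}a_u^ha_v^h,\tag{2}$$

where the inner sum is over unordered pairs of distinct items.

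(i) The profit bound is immediate in all three steps, and so is feasibility in Step 3.

A set $T$ returned in Step 1 has at most one item per class, and $c(T)<x+c_{\max}<2x$. Suppose that $\ell=a^h(T)>1$ for some $h$. All weights in $T$ are at most $1/2$, so
$$\sum_{\{u,v\}\subseteq T}a_u^ha_v^h=\frac12\Bigl(\ell^2-\sum_{u\in T}(a_u^h)^2\Bigr)\ge\frac12\Bigl(\ell^2-\frac\ell2\Bigr)>\frac14.$$
Then (2) gives $c(T)>2x$, a contradiction.

Four items returned in Step 2 have distinct classes and disjoint supports, because of their colors. In dimension $h_i$, each of the three items other than $u_i$ uses at most a third of the capacity left by $u_i$. In any other dimension all four weights are at most $1/2$, and at most one exceeds $1/6$. Their sum is thus at most 1.

(ii) We bound three parts of $S^*$.

*Rank 0.* Let $T$ be the final set of Step 1, so $c(T)<x$. Let $u\in S^*$ have rank 0. If $u$ was affordable when its class was processed, then $T$ contains an item of that class with profit at least $c_u$. Otherwise $c_u<\sum_ha_u^h(\alpha+\beta a^h(T))$, since loads only increase. By the feasibility of $S^*$ and by (2), these items have total profit at most

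$$c(T)+\alpha d+\beta\sum_ha^h(T)\le x+\alpha d+\frac{\beta x}{\alpha}\le(2+2\sqrt{8d})x\le8\sqrt d\,x.\tag{3}$$

*Rank 1 and profit at least $x/4$.* Each dimension lies in the supports of at most five items of $S^*$. So at most $5d/t$ items of $S^*$ have $|\sigma(u)|>t$. Set these aside, and suppose that $p$ of the remaining items of this part have their homes in a given block.

Join two of these $p$ items by an edge if their supports meet. Also join $u$ and $v$ if
$$3a_v^{h(u)}>1-a_u^{h(u)}.$$
The first rule gives each item at most $4t$ neighbors. For fixed $u$, at most two other items $v$ satisfy the second rule, since $S^*$ is feasible. The average degree is therefore at most $4t+4$.

If $p>3(4t+5)$, there is an independent set $\{v_1,\dots,v_4\}$. Some coloring in $\Phi$ gives color $i$ to the class and support of $v_i$ for every $i$. With this coloring and $h_i=h(v_i)$, the item $v_i$ is on list $i$. As long as all four remain on their lists, the ordering gives
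$$3a_{v_j}^{h_i}\le1-a_{v_i}^{h_i}\le1-a_{u_i}^{h_i}\qquad(i\ne j).$$
So none of them is ever deleted, and Step 2 returns a set, contrary to assumption.

Hence $p\le12t+15\le27t$ in every block. This part therefore has at most $5d/t+27t\cdot2d/t^2=59d/t$ items.

*Rank between 2 and $k-1$ and profit at least $x/2$.* Suppose this part had at least $z$ items. It would then contain the $z$ most profitable items of $M$, and Step 3 would succeed because $\Pi$ is good. So it has at most $2d/t$ items.

Every item of $S^*$ outside the three parts satisfies $c_u\le r(u)x/k$. For $r(u)\ge k$ this follows from $c_u<x$, and for smaller ranks it follows from $k\le4$. By (1), and since $\sqrt d\le d/t$,
$$f^*\le\Bigl(\frac dk+8\sqrt d+\frac{61d}{t}\Bigr)x\le\rho x.\qquad\square$$

We use two choices of $\Pi$. The *deterministic list* consists of all $(h,h')$ with $0<h'-h\le t$. The *random list* consists of $t^2$ independent uniform pairs from $\{1,\dots,d\}^2$.

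**Theorem 2.2.** *Steps 1 and 2 take $O(nd)+2^{O(t)}n\log n$ time. Moreover:*

(i) *The deterministic list is good, and with it Step 3 takes $O(tnd^{k-2}\log^5n)$ time.*

(ii) *The random list is good with probability at least $3/4$. With it and $k=4$, the time of Step 3 has an upper bound that is independent of $x$ and has expectation $O(t^2nd\log^5n)$.*

*Proof.* Step 1 and the computation of all ranks and supports take $O(nd)$ time. For Step 2, sort the items of each home once. There are at most $dt^6\le4nt^6$ quadruples, and each item is relevant to at most $4t^6$ of them. For one quadruple and one coloring, a relevant item costs $O(t)$ time. This proves the first claim.

For Step 3 we use Bentley's divide-and-conquer method [5]. Suppose we have $N$ red and blue points in $\mathbb R^e$, each labeled with a class. We seek a red point that is coordinatewise at most a blue point of another class. For fixed $e$ this takes $O(N\log^{e-1}N)$ time, as follows.

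If $e=1$, keep the least red point and the least red point of a different class, and scan the blue points. If $e>1$, split the points at the median of the last coordinate, placing red before blue in ties. Recurse on both halves. Then solve the $(e-1)$-dimensional problem for the red points of the lower half and the blue points of the upper half.

Let $n_h$ be the number of items with home $h$. Group the items of Step 3 by the set $B(u)$. Each home has at most $d^{k-2}$ groups. Items $u,v$ from groups $B,B'$ form a feasible set exactly when their classes differ and $a_u^j\le1-a_v^j$ for all $j\in B\cup B'$. This is the problem above with $e\le6$. Summing over pairs of nonempty groups, the pair $(h,h')$ costs
$$O\bigl(1+(n_h+n_{h'})d^{k-2}\log^5n\bigr).$$

(i) Each dimension occurs in at most $2t$ pairs, which gives the time. Since $(z-1)t\ge d$, any $z$ distinct homes include two at distance at most $t$. So the list is good.

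(ii) For a random pair, $n_h+n_{h'}$ has expectation at most $2n/d$, which gives the time. If $|M|\ge z$, a single pair makes the list good with probability $z(z-1)/d^2\ge2/t^2$. All $t^2$ pairs fail with probability at most $\exp(-2)<1/4$. $\square$

## 3. The approximate binary search

We need a starting solution. For fixed $d$, an optimal solution of the linear relaxation of the MMKP can be found in $O(n)$ time [20]; for $d=1$ see also [11]. The next two lemmas are standard consequences.

**Lemma 3.1.** *Let $d$ be fixed. For any items and nonnegative capacities, one can find in linear time a feasible set whose profit is at least the optimum of the linear relaxation minus $d$ times the largest profit.*

*Proof.* Solve the relaxation. Add an item of zero profit and weight to each class, so that the variables of each class sum to 1. Call a class *split* if it has at least two positive variables.

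While there are $d+1$ split classes, choose two positive variables in each of them. Shifting mass within these pairs gives $d+1$ parameters, so some nonzero direction preserves all $d$ loads. Choose its sign so that the profit does not decrease, and move until a variable vanishes. There are $O(n)$ moves, each taking constant time. Finally drop the at most $d$ split classes. $\square$

**Lemma 3.2.** *For arbitrary $d$, one can find in $O(nd)$ time a feasible set whose profit $F$ satisfies $c_{\max}\le F\le f^*\le2dF$.*

*Proof.* Apply Lemma 3.1 to the one-dimensional instance with weights $w_u=\sum_ha_u^h$ and capacity $d$. This gives a set $Y$ with at most one item per class, $w(Y)\le d$ and $c(Y)\ge f^*-c_{\max}$.

Scan $Y$, opening a new group whenever the next item would raise the $w$-weight of the current nonempty group above 1. Each group is a single item or has $w$-weight at most 1, so it is feasible. Two consecutive groups together weigh more than 1, so there are at most $2d-1$ groups. Take the best of these groups and the most profitable single item. $\square$

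**Binary Search Algorithm($k,t$)**

**Step 0.** Let $S$ be the set of Lemma 3.2 and $F=c(S)$. Construct the blocks, $\Phi$ and $\Pi$. Put $L:=F$ and $U:=8F$.

**Step 1.** If $U-L\le F/t$, return $S$. Otherwise run BA($x$) with $x:=(L+U)/2$.

**Step 2.** If a set is returned, store it as $S$ and put $L:=x$. Otherwise put $U:=x$. Go to Step 1.

**Theorem 3.3.** *The Binary Search Algorithm($k,t$) always returns a feasible set. If $\Pi$ is good, its ratio is at most $(1/k+140/t)d$. Consequently, with $d\ge2$ part of the input, the MMKP can be approximated with ratio*

(i) *$d/4+O(d/\log d)$, with probability at least $3/4$, in expected time $O(nd\log^8n)$;*

(ii) *$d/3+O(d/\log d)$, deterministically, in time $O(nd\log^8n)$;*

(iii) *$d/4+O(d/\log d)$, deterministically, in time $O(nd^2\log^8n)$.*

*Proof.* Every trial value exceeds $F\ge c_{\max}$, so Theorem 2.1 applies. Throughout the search, $S$ is feasible and $c(S)\ge L$.

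Suppose that $\Pi$ is good. Initially $f^*\le2dF\le\rho U$, because $\rho\ge d/4$. Theorem 2.1(ii) preserves the inequality $f^*\le\rho U$. At termination $U\le(1+1/t)L$, so
$$\frac{f^*}{c(S)}\le\Bigl(1+\frac1t\Bigr)\Bigl(\frac dk+\frac{69d}{t}\Bigr)\le\Bigl(\frac1k+\frac{140}{t}\Bigr)d.$$

There are $\lceil\log(7t)\rceil$ rounds. Take $t=\max\{1,\lfloor\gamma\log d\rfloor\}$. Here $\gamma>0$ is an absolute constant so small that $t\le\sqrt d$ and the factors $2^{O(t)}$ above are $O(d)$. Since $d\le4n$, we have $t=O(\log n)$. Theorem 2.2 now gives (i) with the random list and $k=4$. It gives (ii) and (iii) with the deterministic list and $k=3$ and $k=4$, respectively. $\square$

The output is never worse than the starting solution, so the ratio is also at most $2d$.

## 4. Extensions for fixed dimension

In this section, constants in running times may depend on $d$, $\epsilon$ and $\delta$. Constants in ratios are absolute.

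The first algorithm uses an idea of [8]: giving up $d-1$ items creates slack in all dimensions but one, and that one can be treated exactly. Our additions are the classes and the removal of the logarithmic factors from the running time. Let $q\ge3$ be an integer, and let $F$ be as in Lemma 3.2.

**Linear-Time Algorithm($q$)**

Perform Steps 1–3 for $j=1,\dots,q$. Return the best set found, including the set of Lemma 3.2.

**Step 1.** Put $K:=2dq^j$. Call $u$ *major* if $c_u>q^{-j}F$ and *minor* if $c_u\le q^{-j-1}F$. The *type* of a major item is
$$\bigl(\lfloor q^{j+1}c_u/F\rfloor,\ \lfloor K^2a_u^2\rfloor,\dots,\lfloor K^2a_u^d\rfloor\bigr).$$

**Step 2.** For each type, take from each class an item of that type with least weight in dimension 1, if there is one. Keep the $K$ lightest of these in dimension 1, or all of them if there are fewer.

**Step 3.** For every feasible set of kept items, apply Lemma 3.1 to the minor items of the unused classes, with the remaining capacities. Form the union of the two sets.

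**Theorem 4.1.** *For fixed $d\ge1$ and $\epsilon>0$, the MMKP can be approximated deterministically with ratio $d+\epsilon$ in $O(n)$ time.*

*Proof.* For fixed $q$, the numbers of types and of kept items are bounded by constants, and types can be computed by comparisons. So the time is $O(n)$.

For some $j$, the items of $S^*$ that are neither major nor minor have total profit at most $f^*/q$. Fix this $j$. Let $H$ and $Z$ be the sets of major and minor items of $S^*$. Then $|H|\le K$.

Obtain $H'$ from $H$ by deleting, for each $h=2,\dots,d$, an item that is heaviest in $H$ in dimension $h$. If $H$ is empty, put $H'=\emptyset$. Since $K\ge q$,
$$a^h(H')+(1-1/q)\,a^h(Z)\le(1-1/K)\,a^h(H\cup Z)\le1-1/K\qquad(h\ge2).$$

Replace the items $u$ of $H'$, one at a time, by kept items of the same type. If the class of $u$ has a kept item of that type, use it. Otherwise there are $K$ kept items of that type, from distinct classes, that are no heavier than $u$ in dimension 1. Use one whose class does not occur among the other current items.

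Call the resulting set $H''$. Compared with $H'$, its weight has not increased in dimension 1, and has increased by at most $1/K$ in every other dimension. So $H''$ is feasible, and
$$c(H'')\ge c(H)-(d-1)c_{\max}-2dF/q.$$

At most $K$ items of $Z$ share a class with $H''$, and their total profit is at most $2dF/q$. Giving the value $1-1/q$ to the other items of $Z$ is feasible for the relaxation in Step 3. Lemma 3.1 loses at most a further $dF/q$. The value $A$ returned therefore satisfies
$$A\ge(1-2/q)f^*-(d-1)c_{\max}-5dF/q.$$
Since $A\ge F\ge c_{\max}$, we get $f^*/A\le d(1+5/q)/(1-2/q)$. This is at most $d+\epsilon$ for large $q$. $\square$

With slightly more time, the ratio becomes sublinear in $d$. The algorithm cuts the items into pieces by weight, as in a range tree of large degree [6]. Either the cut points suffice to divide the capacities among several items, or one piece contains many items of $S^*$.

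Let $K\ge2$ and $R\ge1$ be integers, and put $g=\lceil n^{1/R}\rceil$.

**Branching Algorithm BA′($x$)**

**Step 1.** Perform Step 1 of BA($x$).

**Step 2.** For $r=1,\dots,K-1$, put $s:=\lceil K/r\rceil$. Let $X_r$ be the set of items of rank $r$ and profit at least $rx/K$. If it is nonempty, call Search($X_r,0$). If no call finds a set, report failure.

**Procedure Search($X,e$)**

(a) If $e=R$, end this call. Otherwise, for each $h$, sort $X$ by weight in dimension $h$. Cut it into at most $g$ nonempty consecutive *pieces* of size at most $\lceil|X|/g\rceil$. The *pivots* of $h$ are 0 and the largest weight of each of these pieces.

(b) A *template* consists of a map $\iota:\{1,\dots,d\}\to\{1,\dots,s\}$ and numbers $\theta_1,\dots,\theta_d$. In at most $2K$ chosen dimensions, $\theta_h$ is a pivot of $h$. In the others, $\theta_h=1/(2K)$. An item $u$ *fits slot $i$* if
$$a_u^h\le1-(s-1)\theta_h\ \text{ when }\iota(h)=i,\qquad a_u^h\le\theta_h\ \text{ when }\iota(h)\ne i.$$
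For every template, look for $s$ items of $X$ from distinct classes, one fitting each slot. If they exist, stop and output them.

(c) Call Search($X',e+1$) for every piece $X'$ of every dimension.

**Theorem 4.2.** *Let $x>c_{\max}$.*

(i) *Any set returned by BA′($x$) is feasible and has profit at least $x$.*

(ii) *If BA′($x$) fails, then $f^*\le\bigl(2d/K+8\sqrt d+22K^5(8K)^R\bigr)x$.*

*Proof.* (i) Step 1 was treated in Theorem 2.1. In a template, the bounds of the $s$ slots sum to 1 in every dimension. Any $s$ items of $X_r$ have total profit at least $x$.

(ii) In this proof, the support of $u$ is $\{h:a_u^h>1/(2K)\}$. Each dimension lies in the supports of at most $2K$ items of $S^*$. So at most $d/K$ items of $S^*$ have a support larger than $2K^2$. Let $P_r$ consist of the other items of $S^*\cap X_r$. Note that $s\le K$ and $rs\le2K$.

*Claim.* Suppose that Search($X,e$) is called with $e<R$ and $p=|X\cap P_r|\ge22K^4$. Then (b) succeeds, or some piece contains at least $p/(8K)$ items of $P_r$.

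Assume that no piece contains that many. For $u\in X\cap P_r$ and $h\in B(u)$, put $\tau_h=(1-a_u^h)/K$, and let $\theta_h$ be the largest pivot of $h$ not exceeding $\tau_h$. These numbers are well defined because the sets $B(u)$ are disjoint.

At most $K$ items of $S^*\setminus\{u\}$ weigh more than $\tau_h$ in dimension $h$. An item of $X$ whose weight lies in $(\theta_h,\tau_h]$ belongs to the first piece of $h$ whose largest weight exceeds $\tau_h$. So at most $K+p/(8K)$ items $v\ne u$ of $X\cap P_r$ have $a_v^h>\theta_h$.

Form a graph on $X\cap P_r$. Join $u$ to all these items $v$, for all $h\in B(u)$. Also join $u$ to the at most $4K^3$ other items whose supports meet its own. Each $u$ creates at most $5K^3+rp/(8K)$ edges. The average degree $D$ therefore satisfies
$$s(D+1)\le11K^3s+\frac{rsp}{4K}\le\frac p2+\frac p2=p.$$
By Turán's bound there is an independent set $\{v_1,\dots,v_s\}$.

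For $h\in B(v_i)$, put $\iota(h)=i$ and use the pivot $\theta_h$ defined above. There are $rs\le2K$ such dimensions. In each of them, $v_i$ meets its bound because $(s-1)\theta_h\le K\tau_h$. The other items meet theirs by independence.

In every remaining dimension put $\theta_h=1/(2K)$. Let $\iota(h)=i$ if $h$ lies in the support of $v_i$, and choose $\iota(h)$ arbitrarily if there is no such $i$. The supports are disjoint, and all $s$ weights in this dimension are at most $1/2\le1-(s-1)/(2K)$. Thus $v_i$ fits slot $i$ for every $i$, and the claim follows.

Now suppose that $|P_r|\ge22K^4(8K)^R$. Since the algorithm fails, $R$ applications of the claim lead to a set at depth $R$ with at least $22K^4$ items. This is impossible, because a set at depth $e$ has at most $g^{R-e}$ items.

So the sets $P_r$ together contribute at most $22K^5(8K)^Rx$ to $f^*$. The items with large supports contribute at most $dx/K$. The items of rank 0 contribute at most $8\sqrt d\,x$, by (3). Every remaining item has $c_u\le r(u)x/K$, and by (1) these contribute at most $dx/K$. $\square$

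**Theorem 4.3.** *For fixed $d\ge4$ and $0<\delta\le1$, the MMKP can be approximated deterministically in $O(n^{1+\delta})$ time with ratio*
$$O\Bigl(\frac{d\log\log d}{\delta\log d}\Bigr).$$

*Proof.* Put $K=\lfloor\delta\log d/(16\log\log d)\rfloor$. If $K<2$, the ratio $2d$ of Lemma 3.2 suffices. Otherwise put $R=\lceil2K/\delta\rceil$. Then $8K\le\log d$ and $R+5\le8K/\delta$, so
$$K^5(8K)^R\le(\log d)^{8K/\delta}\le\sqrt d.$$
As $K\le\sqrt d$, failure of BA′($x$) implies $f^*\le32dx/K$.

Run BA′($x$) for $x=2F,4F,8F,\dots$ until it first fails. This takes $O(\log d)$ rounds, because $f^*\le2dF$. At that point we hold a solution of profit at least $x/2$, so the ratio is at most $64d/K$.

A call of Search examines $O(g^{2K})=O(n^\delta)$ templates. To test one, scan $X$ and keep for each slot one fitting item from each of $s$ classes, or from all classes that have one if there are fewer. Then try all combinations of kept items. This finds a solution whenever one exists: slots with fewer than $s$ classes can use their classes in that solution, and the other slots can then be filled greedily. A template thus costs $O(|X|)$ time.

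For each $r$, the sets at depth $e\le R$ have total size at most $d^en=O(n)$. The running time is therefore $O(n^{1+\delta}+n\log n)=O(n^{1+\delta})$. $\square$

## 5. A conditional limit for near-linear time

The *combinatorial clique hypothesis* states that, for fixed $q\ge3$ and $\eta>0$, no combinatorial algorithm detects a $q$-clique in an $N$-vertex graph in $O(N^{q-\eta})$ time; see [1]. As usual, "combinatorial" is an informal term that excludes methods such as fast matrix multiplication. We assume the hypothesis in our unit-cost model.

Testing an equality with two opposite knapsack constraints is a known device [10, 15]. In the reduction below, two dimensions per class suffice to compare every pair of classes.

**Theorem 5.1.** *Fix $d\ge6$ and $\lambda\ge1$, and put $q=\lfloor d/2\rfloor$. Suppose that the $d$-dimensional MMKP can be approximated with a ratio less than $q/2$ in $O(n^\lambda)$ unit-cost operations. Then a combinatorial reduction detects $q$-cliques in $O(N^{(q-1)\lambda})$ such operations. Under the combinatorial clique hypothesis, no combinatorial algorithm achieves such a ratio with $\lambda<q/(q-1)$.*

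*Proof.* Let the graph have vertices $0,\dots,N-1$, and put $Q=N^{q-1}$. Index $q$ classes by $\mathbb Z_q$. Class $i$ has one item of profit 1 for every tuple $(z_l)_{l\ne i}$ of $q-1$ distinct, pairwise adjacent vertices. There are at most $qQ$ items.

Let $u=(z_l)_{l\ne i}$ be an item and $j\in\mathbb Z_q$. Read $z_{j+1},z_{j+2},\dots$ cyclically, stopping just before index $i$. The word obtained may be empty. The integers in $[0,Q-1]$ whose $(q-1)$-digit expansion in base $N$ begins with this word form an interval $[L_j(u),U_j(u)]$. For $j=i$ the interval is a single number $p(u)$.

For each $j$ introduce two dimensions $j^+$ and $j^-$, each of capacity $b=q^{Q+1}$. Before scaling, the weights are as follows.

| | dimension $j^+$ | dimension $j^-$ |
|---|---|---|
| $u$ in class $j$ | $b-(q-1)q^{p(u)}$ | $b-(q-1)q^{Q-p(u)}$ |
| $u$ in another class | $q^{L_j(u)}$ | $q^{Q-U_j(u)}$ |

If $d$ is odd, add a dimension with zero weights. The powers of $q$ can be tabulated with $O(Q)$ additions, so the construction takes $O(Q)$ operations.

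Suppose that $(z_l)_{l\in\mathbb Z_q}$ is a clique. Let $u_i$ be the item obtained by omitting $z_i$. Then $L_j(u_i)\le p(u_j)\le U_j(u_i)$ for $i\ne j$. In each of $j^+$ and $j^-$, every item $u_i$ with $i\ne j$ uses at most a fraction $1/(q-1)$ of the capacity left by $u_j$. Hence $f^*=q$.

Conversely, suppose that $u$ in class $i$ and $v$ in class $j\ne i$ fit together. Dimension $j^+$ gives $q^{L_j(u)}\le(q-1)q^{p(v)}$, so $L_j(u)\le p(v)$. In the same way, dimension $j^-$ gives $p(v)\le U_j(u)$. Thus $u$ and $v$ agree at the indices $j+1,\dots,i-1$. By symmetry they agree at $i+1,\dots,j-1$. So they agree wherever both are defined.

Three items that fit together therefore define a single tuple $(z_l)_{l\in\mathbb Z_q}$. Any two indices both occur in at least one of the three items, so this tuple is a clique. Hence $f^*\le2$ if the graph has no $q$-clique. An algorithm with ratio less than $q/2$ finds a value above 2 exactly when a $q$-clique exists. $\square$

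The weights in this reduction have up to $\Theta(Q)$ bits. The bound therefore concerns algorithms whose operation count does not depend on the size of the numbers, as is the case in [12, 13] and in this paper. It does not exclude better ratios for small integer weights or by algebraic methods. Within this class of algorithms, and under the hypothesis, Theorems 3.3 and 5.1 show that the best ratio attainable in near-linear time is $(1/4+o(1))d$.
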